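# On the genericity of strict inequality for the error exponents of composite quantum state discrimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two finite sets of quantum states are discriminated from i.i.d. copies, the Stein, Chernoff and direct exponents are at most the corresponding worst pairwise exponents. Mosonyi, Szilágyi and Weiner showed that these inequalities can be strict for one state against two, by building examples on an enlarged Hilbert space from any two non-commuting invertible states. We sharpen this genericity theorem in three ways, all in finite dimension.

First, any non-commuting invertible states $\varrho,\sigma$ can be completed by a second alternative on the same space so that strict inequality holds simultaneously for the Stein exponent, the Chernoff exponent, and the direct exponents at all rates in $[r_0,D(\varrho\|\sigma))$, where $r_0>0$ is prescribed. In particular, qubits suffice for the Chernoff exponent. Second, $r_0$ cannot be removed: for one invertible state against finitely many invertible states, equality holds at all sufficiently small rates. Third, let the hypotheses consist of fixed numbers of independent, uniformly distributed states, with at least two alternatives. With probability tending to one as the dimension grows, the inequality is strict for the Stein exponent, while it is an exact equality for the Chernoff exponent and for the direct exponents at all rates in any fixed compact subset of $(0,3/2)$.

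## I. Introduction

In composite i.i.d. state discrimination, one receives $n$ copies of an unknown state on a finite-dimensional Hilbert space $\mathcal H$, and has to decide whether it lies in a set $R$ (null hypothesis) or in a set $S$ (alternative hypothesis). A test $0\le T_n\le I$ on $\mathcal H^{\otimes n}$ has the worst-case error probabilities
$$\alpha_n:=\sup_{\varrho\in R}\operatorname{Tr}\varrho^{\otimes n}(I-T_n),\qquad \beta_n:=\sup_{\sigma\in S}\operatorname{Tr}\sigma^{\otimes n}T_n .$$
Their asymptotic trade-off is described by the Stein exponent $\mathrm s$, the Chernoff exponent $\mathrm c$, and the direct exponents $\mathrm d_r$. For simple hypotheses these equal the relative entropy $D$, the Chernoff divergence $C$, and the Hoeffding divergence $H_r$, respectively. If $\mathrm e$ is one of the exponents and $\mathrm E$ is its divergence, then
$$\mathrm e(R\|S)\le \mathrm E(R\|S):=\inf_{\varrho\in R,\sigma\in S}\mathrm E(\varrho\|\sigma).\tag{1}$$

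For finite sets, the known cases of equality in (1) include:

- all the exponents, if every state in $R$ commutes with every state in $S$, or if all states are pure [1];
- the Stein exponent, if $|S|=1$ (see [2]);
- the Chernoff exponent, if $R$ is a single pure state [3], or if a closest pair in $R\cup S$ with respect to $C$ has one member in each hypothesis (a consequence of [4], noted in [1]).

Examples of strict inequality with a continuum of states appeared in [2, 5]. Mosonyi, Szilágyi and Weiner [1, Section IV.A] then proved that two alternatives suffice. Starting from two non-commuting invertible states on $\mathcal H$, they construct a triple on $\mathcal H\oplus\mathcal H$ for the Stein exponent. On $\mathcal H\oplus\mathcal H\oplus\mathbb C^2$ they construct triples for the Chernoff exponent, and for the direct exponents near a prescribed rate. They ask whether a similarly simple example can be strict along the whole trade-off curve. They also report numerical indications that the Chernoff exponent requires dimension at least three.

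Their geometric mean method was developed further in [6]. For convex, arbitrarily varying hypotheses, Beigi, Rubboli and Tomamichel [7] characterized equality by a single-copy condition involving the unitaries $\sigma^{it}$. Hayashi and Fang [8] computed the Stein and direct exponents when $S$ is the full orbit of $\sigma$ under the unitaries diagonal in an eigenbasis of $\varrho$. Strict inequality for a convex hull or for a full orbit does not, however, imply it for a given two-point subset.

In this paper we examine how widespread strict inequality is for finite hypotheses. Section II collects the background.

In Section III we give a single-copy sufficient condition for strict inequality. We apply it to $\varrho$ against $\{\sigma,e^{i\vartheta\varrho}\sigma e^{-i\vartheta\varrho}\}$, where $\varrho,\sigma$ are arbitrary non-commuting invertible states. Given $r_0>0$, every small enough $\vartheta>0$ makes (1) strict for $\mathrm s$, for $\mathrm c$, and for all $\mathrm d_r$ with $r_0\le r<D(\varrho\|\sigma)$ (Theorem III.3). We also show that the Chernoff equality holds against all finite alternatives only when the null state is pure or maximally mixed.

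In Section IV we develop a method for proving exact equality without commutativity. For one invertible state against finitely many invertible states, it gives equality at all small rates (Theorem IV.3). This settles the question of [1] about the whole trade-off curve for a simple null hypothesis and finitely many invertible alternatives: an example exists precisely when the null state is singular, and then two alternatives suffice.

In Section V we take genericity in the sense of Lebesgue measure. For fixed $|R|\ge1$ and $|S|\ge2$ and large dimension, most problems have strict inequality for the Stein exponent. At the same time, most problems have equality for the Chernoff exponent, and for the direct exponents on any fixed compact subset of $(0,3/2)$ (Theorem V.1). Here $3/2$ is the limiting relative entropy of two random states [9]. For comparison, the closest-pair condition above holds with probability $|R||S|/\binom{|R|+|S|}{2}$, which is $2/3$ for one state against two.

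## II. Background and preliminary results

### A. Mathematical background

Powers of a positive semi-definite (PSD) operator are taken on its support, and $\varrho^0$ is the support projection. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert–Schmidt norm, and $P^\perp:=I-P$.

For $0<x<1$, the Poisson kernel of the strip satisfies
$$P_x(y):=\frac{\sin\pi x}{2(\cosh\pi y-\cos\pi x)}>0,\qquad \int_{\mathbb R} e^{i\omega y}P_x(y)\,dy=\frac{\sinh((1-x)\omega)}{\sinh\omega}.\tag{2}$$

Let $A,B\ge0$ and $0<p<1$. We use the following standard facts [10, 11].

- The function $t^p$ is operator monotone and operator concave, and $PA^pP\le(PAP)^p$ for every projection $P$.
- Rotfel'd's inequality: $\operatorname{Tr}(A+B)^p\le\operatorname{Tr}A^p+\operatorname{Tr}B^p$.
- The pinching inequality: $A\le v\,\mathcal P(A)$ for a pinching $\mathcal P$ with $v$ blocks.

For self-adjoint operators $K_x$ and weights $w_x>0$, the Cauchy–Schwarz inequality gives
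$$\Big(\sum_xK_x\Big)A\Big(\sum_xK_x\Big)\le\Big(\sum_xw_x\Big)\sum_xw_x^{-1}K_xAK_x.\tag{3}$$

Finally, there is a probability measure $\nu_p$ on $\mathbb R$ such that, for invertible $A$,
$$(A+B)^p\le A^p+p\int A^{\frac{p-1}2+it}BA^{\frac{p-1}2-it}\,d\nu_p(t).\tag{4}$$
Indeed, the divided difference of $t^p$ at $a,b$ is $(ab)^{(p-1)/2}\sinh(p\omega)/\sinh\omega$, where $\omega=\frac12\log(a/b)$. By (2), the derivative of $A^p$ in the direction $B$ therefore has the form of the last term in (4), and (4) follows from operator concavity.

### B. Asymptotic binary state discrimination

A pair $(r,\bar r)$ is *achievable* if some sequence of tests satisfies $\liminf-\frac1n\log\beta_n\ge r$ and $\liminf-\frac1n\log\alpha_n\ge\bar r$. We set
$$\mathrm d_r:=\sup\{\bar r:(r,\bar r)\text{ is achievable}\},\qquad \mathrm c:=\sup\{r:(r,r)\text{ is achievable}\}.$$
The Stein exponent $\mathrm s$ is the supremum of $\liminf-\frac1n\log\beta_n$ over the test sequences with $\alpha_n\to0$. To prove achievability, it suffices to construct tests for the multiples of a fixed $m$, since the remaining copies can be discarded.

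With $\psi(\alpha):=\log\operatorname{Tr}\varrho^\alpha\sigma^{1-\alpha}$, the exponents for simple hypotheses are [12–14]
$$D=\operatorname{Tr}\varrho(\log\varrho-\log\sigma),\qquad C=-\inf_{0<\alpha<1}\psi(\alpha),\qquad H_r=\sup_{0<\alpha<1}\frac{(\alpha-1)r-\psi(\alpha)}{\alpha}.$$

Suppose that $\sigma$ is invertible. By the spectral decompositions, $\psi$ is the logarithm of a Laplace transform. Hence $\psi''>0$, unless $\varrho$ commutes with $\sigma$ and is proportional to $\varrho^0\sigma$. In particular, $\psi''>0$ for non-commuting states and for distinct invertible states. In these cases, write the tangent of $\psi$ at $\alpha$ as
$$\ell_\alpha(x)=-x\bar r_\alpha-(1-x)r_\alpha,\qquad r_\alpha:=\alpha\psi'(\alpha)-\psi(\alpha),\qquad \bar r_\alpha:=r_\alpha-\psi'(\alpha).\tag{5}$$
As $\alpha$ goes from $0$ to $1$, $r_\alpha$ increases strictly from $D_0(\varrho\|\sigma):=-\log\operatorname{Tr}\varrho^0\sigma$ to $D(\varrho\|\sigma)$, and $\bar r_\alpha$ decreases strictly to $0$. For $0<\alpha<1$, the supremum defining $H_{r_\alpha}$ is attained at $\alpha$ and equals $\bar r_\alpha$.

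**Lemma II.1.** If $0<r<\mathrm s(R\|S)$, then $(r,\bar r)$ is achievable for some $\bar r>0$.

*Proof.* Choose $r_1<\mathrm s(R\|S)$, $\delta\in(0,1)$ and a large $m$ such that $(1-\delta)r_1-\frac{\log2}m>r$ and some test has $\alpha_m\le\delta/2$ and $\beta_m\le e^{-mr_1}$. Apply this test to $N$ blocks, and accept if at least $(1-\delta)N$ of them accept. The type I error decays exponentially in $N$, and the type II error is at most $2^Ne^{-mr_1(1-\delta)N}$. $\square$

**Lemma II.2.** Let $A,B\ge0$, and let $(V_i)_{i=1}^k$ and $(W_j)_{j=1}^l$ be families of self-adjoint operators, each summing to $I$. For any $\alpha_{ij}\in(0,1)$ there is a test $T$ with
$$\operatorname{Tr}A(I-T)+\operatorname{Tr}BT\le9kl\sum_{i,j}\operatorname{Tr}\big(V_iA^{\alpha_{ij}}V_i\big)\big(W_jB^{1-\alpha_{ij}}W_j\big).$$

*Proof.* Let $(e_x)$ and $(f_y)$ be eigenbases of $A$ and $B$, with eigenvalues $a_x$ and $b_y$. Define a seminorm by
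$$\mathcal N(Y)^2:=\sum_{x,y}\min\{a_x,b_y\}\,|\langle e_x,Yf_y\rangle|^2.$$
We have $\mathcal N(Y)^2\le\operatorname{Tr}A^\alpha YB^{1-\alpha}Y^*$ and $I=\sum_{i,j}V_iW_j$. It is therefore enough to find a test whose total error is at most $9\mathcal N(I)^2$. This bound, even with the constant $2$, is due to Cheng and Liu [15, Theorem 4.2]. We include a short proof of the weaker form.

Put $Y:=\sum_{a_x\ge b_y}|e_x\rangle\langle e_x|f_y\rangle\langle f_y|$, so that
$$\mathcal N(I)^2=\|A^{1/2}(I-Y)\|_2^2+\|YB^{1/2}\|_2^2.$$
Let $P$ and $P'$ be the spectral projections of $Y^*Y$ and $YY^*$ for $[0,1/4)$, and let $I-T$ project onto the range of $(I-Y)P$. Every unit vector in this range equals $(I-Y)v$ with $\|v\|\le2$, so $I-T\le4(I-Y)(I-Y)^*$.

A unit vector $u\in\operatorname{ran}T$ satisfies $Pu=PY^*u=Y^*P'u$. Also $P^\perp u=Y^*w$ for some $w$ with $\|w\|\le2$. Thus $u$ is the image under $Y^*$ of a vector of norm at most $3$, and $T\le9Y^*Y$. $\square$

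## III. Strict inequality

### A. A single-copy criterion

In this subsection $\varrho$ is a state, $\sigma$ and $\tau$ are invertible states, and
$$X:=\log(\sigma^{-1/2}\tau\sigma^{-1/2}),\qquad \sigma\#_s\tau:=\sigma^{1/2}e^{sX}\sigma^{1/2},\qquad s\in[0,1].$$
As in [1, 6], we use the arithmetic-geometric mean inequality
$$(\sigma\#_s\tau)^{\otimes n}\le(1-s)\sigma^{\otimes n}+s\tau^{\otimes n}.\tag{6}$$
We will let the weight $s$ vary along the boundary of a strip. The use of the strip follows the complex interpolation method for trace inequalities [16].

**Lemma III.1.** Let $Z=\varrho^0Z$ be an entire operator-valued function that is bounded on every vertical strip of finite width. Assume that for every $y\in\mathbb R$ there is an $s\in[0,1]$ with
$$\|\varrho^{-1/2}Z(1+iy)\|_2\le1,\qquad \|Z(iy)(\sigma\#_s\tau)^{-1/2}\|_2\le1 .$$
If $2\log|\operatorname{Tr}Z(x)|>-x\bar r-(1-x)r$ for all $x\in[0,1]$, then $(r,\bar r)$ is not achievable for $\varrho$ against $\{\sigma,\tau\}$.

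*Proof.* Assume the contrary. Decreasing $r$ and $\bar r$ slightly, we keep the hypothesis and obtain tests with $\alpha_n\le e^{-n\bar r}$ and $\beta_n\le e^{-nr}$ for large $n$. Put
$$\tilde Z(\zeta):=e^{(\zeta\bar r+(1-\zeta)r)/2}Z(\zeta),\qquad f:=\operatorname{Tr}\tilde Z,\qquad a_n:=\operatorname{Tr}(I-T_n)\tilde Z^{\otimes n},\qquad b_n:=\operatorname{Tr}T_n\tilde Z^{\otimes n}.$$
Then $a_n+b_n=f^n$, and $\min_{[0,1]}|f|>1$.

On $\operatorname{Re}\zeta=1$, the Cauchy–Schwarz inequality gives
$$|a_n|\le\alpha_n^{1/2}\,\|\varrho^{-1/2}\tilde Z\|_2^n\le1.$$
The derivative $\tilde Z'$ is bounded on the strip $0\le\operatorname{Re}\zeta\le1$, so the same estimate and the product rule give $|a_n'|=O(n)$ uniformly on this line. On $\operatorname{Re}\zeta=0$ we obtain $|b_n|\le1$ and $|b_n'|=O(n)$ in the same way, using (6).

The function
$$w_n:=fa_n'-nf'a_n=-(fb_n'-nf'b_n)$$
is bounded on the strip and is $O(n)$ on both boundary lines. By the Phragmén–Lindelöf principle, it is $O(n)$ on $[0,1]$. Hence $(a_n/f^n)'=w_n/f^{n+1}$ tends to $0$ uniformly on $[0,1]$. However, $a_n/f^n=1-b_n/f^n$ tends to $0$ at the point $1$ and to $1$ at the point $0$, a contradiction. $\square$

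The next condition is a counterpart, for a two-point set, of the condition in [7] for convex sets. The operator $X$ takes the place of $\sigma^{-1/2}\tau\sigma^{-1/2}-I$.

**Proposition III.2.** Assume that $\varrho\sigma\ne\sigma\varrho$. Let $\alpha\in(0,1]$ and $p:=1-\alpha$, and suppose that
$$\sup_{t\in\mathbb R}\operatorname{Tr}\sigma^{p/2+it}\varrho^\alpha\sigma^{p/2-it}X>0.\tag{7}$$

1. If $\alpha<1$, then for some $\gamma>0$ the pair $(r_\alpha-\gamma,\bar r_\alpha-\gamma)$ is not achievable for $\varrho$ against $\{\sigma,\tau\}$. Here $r_\alpha$ and $\bar r_\alpha$ are computed from $\varrho$ and $\sigma$.
2. If $\alpha=1$, then $\mathrm s(\varrho\|\{\sigma,\tau\})<D(\varrho\|\sigma)$.

*Proof.* We construct a function to which Lemma III.1 applies.

*Step 1: the weight.* Let $Q:=e^{\psi(\alpha)}$ and
$$g(\zeta):=Q^{-1}\operatorname{Tr}\sigma^{(p+\zeta)/2}\varrho^\alpha\sigma^{(p-\zeta)/2}X.$$
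This is a finite linear combination of exponentials $e^{\omega\zeta}$ with real $\omega$. It is real on the imaginary axis, and $g(iy_0)>0$ for some $y_0$ by (7).

Let $\tilde P_x:=P_x/(1-x)$, extended to $x=1$ by its limit $\pi/(2\cosh\pi y+2)$. Set
$$h(\zeta):=(\cosh1-\cosh\zeta)\Big(1+\cosh\frac{\zeta-iy_0}{L}\Big)^N .$$
Then $h(iy)\ge0$ and $h(1)=0$. We claim that, for suitable $L,N\in\mathbb N$,
$$\int h(iy)g(iy)\tilde P_\alpha(y)\,dy>0.\tag{8}$$
The function $\phi(y):=(\cosh1-\cos y)g(iy)\tilde P_\alpha(y)$ is continuous, decays exponentially, and is positive at $y_0$. As $N\to\infty$, the integral in (8), suitably normalized, tends to $\sum_{j\in\mathbb Z}\phi(y_0+2\pi Lj)$. This sum is positive for large $L$, which proves the claim.

*Step 2: the analytic function.* For a real-valued finite sum $\varphi(y)=\sum_\omega c_\omega e^{i\omega y}$, define
$$U_\varphi(\zeta):=c_0(1-\zeta)-\sum_{\omega\neq0}c_\omega\frac{e^{\omega(\zeta-1)}}{\sinh\omega}.$$
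Since $c_{-\omega}=\bar c_\omega$,
$$\operatorname{Re}U_\varphi(x+iy)=\sum_\omega c_\omega e^{i\omega y}\,\frac{\sinh((1-x)\omega)}{\sinh\omega}.$$
This equals $\varphi(y)$ at $x=0$ and vanishes at $x=1$. Let $u:=U_\varphi$ for $\varphi(y)=(hg)(iy)$. Let $v(\zeta):=U_\varphi(1-\zeta)$ for $\varphi(y)=|h(1-iy)|^2$.

Consider
$$Y_\varepsilon(\zeta):=Q^{-1/2}\varrho^{(\alpha+\zeta)/2}\sigma^{(p-\zeta)/2}e^{\varepsilon h(\zeta)X/2}\sigma^{1/2}.$$
On $\operatorname{Re}\zeta=1$, expand the exponential to first order. The zeroth-order term of $\|\varrho^{-1/2}Y_\varepsilon\|_2^2$ is $1$, and the cross term is $\varepsilon\operatorname{Re}(hg)$. Hence there is a constant $C_0$ such that, on this line and for $0\le\varepsilon\le1$,
$$\log\|\varrho^{-1/2}Y_\varepsilon\|_2^2\le\varepsilon\operatorname{Re}(hg)+C_0\varepsilon^2|h|^2 .$$
On the imaginary axis, $s:=\varepsilon h(iy)$ lies in $[0,1]$ for small $\varepsilon>0$. The operator $e^{sX/2}\sigma^{1/2}(\sigma\#_s\tau)^{-1/2}$ is unitary, so $\|Y_\varepsilon(iy)(\sigma\#_s\tau)^{-1/2}\|_2=1$. Consequently,
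$$Z_\varepsilon:=\exp\Big(-\tfrac12\big[\varepsilon(hg-u)+C_0\varepsilon^2v\big]\Big)\,Y_\varepsilon$$
satisfies the boundedness and boundary assumptions of Lemma III.1.

*Step 3: the values on the segment.* The function $\Phi_\varepsilon(x):=2\log|\operatorname{Tr}Z_\varepsilon(x)|$ is smooth in $(\varepsilon,x)$ near $\{0\}\times[0,1]$. By the strict convexity of $\psi$,
$$\Phi_0(x)=2\psi\Big(\frac{\alpha+x}2\Big)-\psi(\alpha)\ge\ell_\alpha(x),$$
with equality only at $x=\alpha$. Since $h(1)=0$, we have $\Phi_\varepsilon(1)=\Phi_0(1)$. Thus
$$\Phi_\varepsilon(x)-\Phi_0(x)=\varepsilon(1-x)\chi(\varepsilon,x)$$
with a continuous function $\chi$. Differentiating at $\varepsilon=0$ gives
$$\chi(0,x)=\operatorname{Re}\left[\frac{h(x)}{1-x}\left(\frac{\operatorname{Tr}\sigma^{1/2}\varrho^{(\alpha+x)/2}\sigma^{(p-x)/2}X}{e^{\psi((\alpha+x)/2)}}-g(x)\right)\right]+\frac{\operatorname{Re}u(x)}{1-x}.$$
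The factor $h(x)/(1-x)$ is bounded, and the difference in round brackets vanishes at $x=\alpha$. By (2), $\chi(0,\alpha)$ is therefore the positive number in (8).

For small $\varepsilon$, $\chi$ is bounded below by a positive constant in a neighborhood of $\alpha$. Outside this neighborhood, $\Phi_0-\ell_\alpha$ is bounded below by a positive constant. Hence there are $\varepsilon,\gamma_0>0$ with
$$\Phi_\varepsilon(x)\ge\ell_\alpha(x)+\gamma_0(1-x),\qquad x\in[0,1].$$

If $\alpha<1$, then also $\Phi_\varepsilon(1)>\ell_\alpha(1)$. So $\Phi_\varepsilon>\ell_\alpha+\gamma$ on $[0,1]$ for some $\gamma>0$, and Lemma III.1 with (5) gives the first assertion.

If $\alpha=1$, then $\ell_1(x)=-(1-x)D(\varrho\|\sigma)$. By Lemma III.1, no pair $(r,\bar r)$ with $r>D(\varrho\|\sigma)-\gamma_0$ and $\bar r>0$ is achievable. Lemma II.1 gives the second assertion. $\square$

### B. Non-commuting pairs: Equality fails on the same Hilbert space

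**Theorem III.3.** Let $\varrho,\sigma$ be non-commuting states with $\sigma$ invertible, and let
$$S_\vartheta:=\{\sigma,\;e^{i\vartheta\varrho}\sigma e^{-i\vartheta\varrho}\}.$$
Let $r_0>D_0(\varrho\|\sigma)$. For every sufficiently small $\vartheta>0$, the following hold simultaneously.

1. $\mathrm s(\varrho\|S_\vartheta)<D(\varrho\|S_\vartheta)$.
2. $\mathrm d_r(\varrho\|S_\vartheta)<H_r(\varrho\|S_\vartheta)$ for all $r\in[r_0,D(\varrho\|\sigma))$. If $\varrho^0\sigma\ne\sigma\varrho^0$, this holds for all $r\in(D_0(\varrho\|\sigma),D(\varrho\|\sigma))$.
3. $\mathrm c(\varrho\|S_\vartheta)<C(\varrho\|S_\vartheta)$, provided that $\psi$ attains its minimum over $[0,1]$ in the interior. This is always the case when $\varrho$ is invertible.

*Proof.* The two elements of $S_\vartheta$ have the same divergences from $\varrho$. Take $\tau:=e^{i\vartheta\varrho}\sigma e^{-i\vartheta\varrho}$, so that
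$$X=i\vartheta\,\sigma^{-1/2}[\varrho,\sigma]\sigma^{-1/2}+O(\vartheta^2).$$
With $p=1-\alpha$, write
$$J_\alpha(z):=\operatorname{Tr}\sigma^{p/2+z}\varrho^\alpha\sigma^{p/2-z}\varrho=\sum_\omega c_\omega e^{\omega z}.$$
Uniformly in $t\in\mathbb R$ and $\alpha\in[0,1]$, the trace in (7) equals $\vartheta f_\alpha(t)+O(\vartheta^2)$, where
$$f_\alpha(t)=i\big[J_\alpha(\tfrac12+it)-J_\alpha(-\tfrac12+it)\big]=\sum_\omega2ic_\omega\sinh(\omega/2)\,e^{i\omega t}.$$
This is a real trigonometric polynomial with mean zero. It therefore takes a positive value unless $J_\alpha$ is constant.

In an eigenbasis of $\sigma$, with eigenvalues $s_a$, we have $J_1(z)=\sum_{a,b}|\varrho_{ab}|^2(s_a/s_b)^z$, which is not constant. For $\alpha<1$, use instead an eigenbasis of $\varrho$, with eigenvalues $\lambda_a$ and the convention $0^0=0$. Then
$$J_\alpha(p/2)-J_\alpha(0)=\frac12\sum_{a,b}\big|(\sigma^{p/2})_{ab}\big|^2(\lambda_a^\alpha-\lambda_b^\alpha)(\lambda_a-\lambda_b).$$
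This is positive for $0<\alpha<1$. It is also positive for $\alpha=0$ if $\varrho^0\sigma\ne\sigma\varrho^0$.

The function $\alpha\mapsto\sup_tf_\alpha(t)$ is lower semi-continuous. It thus has a positive minimum on every interval $[\alpha_0,1]$ with $\alpha_0>0$, and on $[0,1]$ if $\varrho^0\sigma\ne\sigma\varrho^0$. For small $\vartheta>0$, condition (7) holds on the whole of such an interval.

Choose $\alpha_0$ so small that $r_{\alpha_0}\le r_0$, and that the interval contains the interior minimizer of $\psi$ if there is one. At this minimizer, $r_\alpha=\bar r_\alpha=C(\varrho\|\sigma)$. All three assertions now follow from Proposition III.2. For invertible $\varrho$ the minimizer is interior because $\psi(0)=\psi(1)=0$. $\square$

In particular, every non-commuting pair of invertible qubit states yields strict inequality for the Chernoff exponent. The dimension bound suggested by the numerics in [1] therefore does not hold.

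**Corollary III.4.** Let $\varrho$ be a state on $\mathcal H$.

1. $\mathrm s(\varrho\|S)=D(\varrho\|S)$ for all finite sets $S$ of states on $\mathcal H$ if and only if $\varrho$ is maximally mixed.
2. $\mathrm c(\varrho\|S)=C(\varrho\|S)$ for all such $S$ if and only if $\varrho$ is pure or maximally mixed.

*Proof.* Sufficiency is contained in the results of [1, 3] listed in the Introduction. If $\varrho$ is not maximally mixed, then the invertible states not commuting with it are dense. Theorem III.3 thus gives necessity in the first assertion, and in the second one for invertible $\varrho$.

Let $\varrho$ be singular of rank at least two. Pick a state $\sigma_0\ne\varrho$ with the same support, so that $\operatorname{Tr}\varrho^{1/2}\sigma_0^{1/2}<1=\operatorname{Tr}\varrho^0\sigma_0$. An invertible $\sigma$ that is close to $\sigma_0$ and does not commute with $\varrho$ has $\psi(1/2)<\min\{\psi(0),\psi(1)\}$. Hence Theorem III.3 applies. $\square$

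## IV. Equality without commutativity

### A. Splitting a power of a sum

For commuting PSD operators, $(\sum_jB_j)^p\le\sum_jB_j^p$. The next lemma is a substitute for this inequality on tensor powers. Its correction terms are themselves tensor powers, so they can be controlled on a single factor, uniformly in the number of copies.

**Lemma IV.1.** For every $l\in\mathbb N$ and $p_0\in(0,1)$ there are $M\ge1$ and $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, and let $B_1,\dots,B_l$ be positive definite with $\|\log B_j\|\le1/(4\varepsilon)$. Then the $*$-algebra generated by the $B_j$ contains PSD operators $\Delta_j(p)$, $p\in[p_0,1)$, such that:

**(i)** For every $N$ there are self-adjoint operators $V_1,\dots,V_l$, independent of $p$ and summing to $I$, with
$$V_j\Big(\sum_iB_i^{\otimes N}\Big)^pV_j\le M\Big[(B_j^p)^{\otimes N}+\int E_j(p,t)^{\otimes N}\,d\nu_p(t)\Big],$$
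where
$$E_j(p,t):=(1-\varepsilon)B_j^p+\Delta_j(p)+B_j^{it}\Delta_j(p)B_j^{-it}.$$

**(ii)** $\Delta_j(p)$ and its derivative in $p$ have norm at most $\varepsilon^{-M}\max\{1,\|B_1\|,\dots,\|B_l\|\}$.

**(iii)** Let $\Pi$ be a projection commuting with all the $B_j$. If, for a given $p$ and all $i\ne j$,
$$\operatorname{Tr}\Pi B_i^p\le\varepsilon^{-1}\operatorname{Tr}\Pi B_j^p,\qquad \operatorname{Tr}\Pi\big(B_i^{1/2}B_jB_i^{1/2}\big)^{p/2}\le\varepsilon^M\operatorname{Tr}\Pi B_j^p,\tag{9}$$
then $\operatorname{Tr}\Pi\Delta_j(p)\le\varepsilon^3\operatorname{Tr}\Pi B_j^p$ for all $j$.

For $l=1$ one can take $\Delta_1(p)=0$ for all $p\in(0,1)$.

*Proof.* For $l=1$ take $V_1=I$. Assume $l\ge2$ and put $\eta:=\varepsilon^{10(l+1)/p_0}$. Throughout, $\varepsilon$ is sufficiently small, and the constants in $O(\cdot)$ depend only on $l$.

*Step 1: almost orthogonal projections.* Round the eigenvalues of $B_j$ down to the grid $\lambda_a:=e^{a\varepsilon^2}$, $a\in\mathbb Z$, to obtain $\hat B_j=\sum_a\lambda_aP_{j,a}$. At most $\varepsilon^{-3}$ of the projections $P_{j,a}$ are non-zero. Let $\mathcal P_j$ be the pinching by them, and let $B_j':=\sum_{i\ne j}B_i$.

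Define $K_j$ as the spectral projection of $\mathcal P_j(B_j')-\varepsilon^3\eta^l\hat B_j$ for $(-\infty,0]$. It commutes with every $P_{j,a}$. The rounding and the pinching inequality give
$$K_jB_jK_j\le e^{\varepsilon^2}B_j,\qquad K_j^\perp B_jK_j^\perp\le e^{\varepsilon^2}K_j^\perp\hat B_j,\qquad K_jB_j'K_j\le\eta^lK_j\hat B_j\le\eta^lB_j.\tag{10}$$

Let $i\ne j$ and $a\le b$, and let $v\in\operatorname{ran}K_jP_{j,a}$ be a unit vector. Then $\lambda_b\|P_{i,b}v\|^2\le\langle v,B_iv\rangle\le\eta^l\lambda_a$, and hence $\|K_iP_{i,b}P_{j,a}K_j\|\le\eta$. Exchanging $i$ and $j$ gives the same bound for $a>b$. Thus $K_iK_j$ is a block matrix with at most $\varepsilon^{-3}$ rows and columns of blocks, each of norm at most $\eta$. It follows that
$$\|K_iK_j\|\le\varepsilon^{-3}\eta.\tag{11}$$

*Step 2: the decomposition.* Put $K_0:=I-\sum_{j\ge1}K_j$. For a string $x\in\{0,\dots,l\}^N$, let $K_x:=K_{x_1}\otimes\dots\otimes K_{x_N}$. These operators sum to $I$.

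Assign to each string one of its most frequent letters. A string assigned to $j\ge1$ is called *pure* if at most $\varepsilon N$ of its letters differ from $j$, and *mixed* otherwise. Let $V_j$ be the sum of $K_x$ over the strings assigned to $j$, where the strings assigned to $0$ are included in $V_1$. By (3), the three kinds of strings can be treated separately, at the cost of a factor $3$.

Write $\mathbf B_j:=B_j^{\otimes N}$ and $\mathbf B:=\sum_j\mathbf B_j$. We will use the tail estimate
$$e^{\varepsilon^2N}\sum_{k>\varepsilon N}\binom Nk(l\varepsilon^2)^k\le\big(e^{\varepsilon^2-2\varepsilon}(1+e^2l\varepsilon^2)\big)^N\le(1-\varepsilon)^N.\tag{12}$$

*Step 3: pure strings assigned to $j$.* Their sum is the projection
$$W=\sum_{J\subseteq\{1,\dots,N\},\ |J|\le\varepsilon N}(K_j^\perp)^{\otimes J}\otimes K_j^{\otimes J^c}.$$
Apply (3) to $W^\perp$ with the weights $\varepsilon^{2|J|}$. By (10) and (12),
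$$W^\perp\mathbf B_jW^\perp\le Y:=\big((1-\varepsilon)B_j+\varepsilon^{-2}K_j^\perp\hat B_j\big)^{\otimes N},$$
and therefore $W\mathbf B_jW\le2\mathbf B_j+2Y$.

For $i\ne j$ we have $K_j^\perp B_iK_j^\perp\le e^{1/(2\varepsilon)}B_j$. So (3) with unit weights and (10) give
$$W\mathbf B_iW\le4^Ne^{N/2}\eta^{l(1-\varepsilon)N}\mathbf B_j\le\mathbf B_j .$$
Thus $W\mathbf BW\le(l+1)(\mathbf B_j+Y)$. Using $W\mathbf B^pW\le(W\mathbf BW)^p$ and (4), we obtain
$$W\mathbf B^pW\le(l+1)\Big[\mathbf B_j^p+\int\big((1-\varepsilon)B_j^p+B_j^{it}\Xi_jB_j^{-it}\big)^{\otimes N}d\nu_p(t)\Big],$$
where $\Xi_j:=\varepsilon^{-2}B_j^{(p-1)/2}K_j^\perp\hat B_jB_j^{(p-1)/2}$.

*Step 4: mixed strings assigned to $j$.* Let $x$ be such a string, and let $J$ be the set of positions where it differs from $j$. Then $\varepsilon N<|J|\le l|J^c|$. Put $P:=I^{\otimes J}\otimes K_j^{\otimes J^c}$ and $C_j:=B_j+\eta B_j'$. By (10) and $\eta^{l|J^c|}\le\eta^{|J|}$,
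$$P\mathbf BP\le e^{\varepsilon^2N}\Big(B_j^{\otimes J}+\sum_{i\ne j}(\eta B_i)^{\otimes J}\Big)\otimes B_j^{\otimes J^c}\le e^{\varepsilon^2N}C_j^{\otimes J}\otimes B_j^{\otimes J^c}.$$
Use $P\mathbf B^pP\le(P\mathbf BP)^p$, and multiply on both sides by the factors of $K_x$ in $J$. This gives
$$K_x\mathbf B^pK_x\le e^{\varepsilon^2N}\Big(\bigotimes_{k\in J}K_{x_k}C_j^pK_{x_k}\Big)\otimes(B_j^p)^{\otimes J^c}.$$
By (3) with the weights $\varepsilon^{2|J|}$, and by (12), the mixed strings contribute at most
$$\big((1-\varepsilon)B_j^p+\Gamma_j\big)^{\otimes N},\qquad \Gamma_j:=\varepsilon^{-2}\sum_{a\in\{0,\dots,l\}\setminus\{j\}}K_aC_j^pK_a .$$

*Step 5: strings assigned to $0$.* These contain at least $N/(l+1)$ zeros. Let $C_0:=\sum_jB_j$, so that $\mathbf B^p\le(C_0^p)^{\otimes N}$. Apply (3), giving a string with $k$ zeros the weight $\eta^k$. The contribution is at most $\Gamma_0^{\otimes N}$, where
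$$\Gamma_0:=(l+1)\eta^{1/(l+1)}\Big(\eta^{-1}K_0C_0^pK_0+\sum_{a\ge1}K_aC_0^pK_a\Big).$$

Set $\Delta_j(p):=\Xi_j+\Gamma_j+\Gamma_0$. Steps 3–5 prove (i) whenever $M\ge3(l+3)$.

For (ii), note that $\Xi_j=B_j^{p/2}\Xi B_j^{p/2}$ with an operator $\Xi$ that is independent of $p$ and has norm at most $\varepsilon^{-2}$. Thus $p$ enters $\Delta_j$ only through powers of $B_j$, $C_j$ and $C_0$, whose logarithms have norm at most $1/\varepsilon$. All the other factors are bounded by fixed powers of $1/\varepsilon$. This gives (ii) for large $M$.

*Step 6: the traces.* All the single-factor operators above commute with $\Pi$. Restricting to its range, we may assume $\Pi=I$. Write $q_j:=\operatorname{Tr}B_j^p$. For large $M$,
$$\begin{aligned}\operatorname{Tr}K_j^\perp B_j^p\le2\operatorname{Tr}K_j^\perp\hat B_j^p&\le2\varepsilon^{-3}\eta^{-l}\operatorname{Tr}\big(\mathcal P_j(\hat B_j^{1/2}B_j'\hat B_j^{1/2})\big)^{p/2}\\&\le2\varepsilon^{-6}\eta^{-l}\sum_{i\ne j}\operatorname{Tr}\big(B_i^{1/2}B_jB_i^{1/2}\big)^{p/2}\le\eta q_j .\end{aligned}\tag{13}$$
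The second inequality follows from the definition of $K_j$. For the third, the eigenvalues of each block of a pinched PSD operator are dominated by those of the original operator; then use Rotfel'd's inequality and $\hat B_j\le B_j$. The last inequality is due to (9).

Since $\hat B_jB_j^{p-1}\le B_j^p$, we get $\operatorname{Tr}\Xi_j\le\varepsilon^{-2}\eta q_j$.

Next, Rotfel'd's inequality, $C_j^p\ge B_j^p$, (9) and (13) give $\operatorname{Tr}C_j^p=O(q_j)$ and
$$\operatorname{Tr}K_j^\perp C_j^p\le q_j+\eta^p\sum_{i\neq j}q_i-\operatorname{Tr}K_jB_j^p=O(\varepsilon^{29})q_j .$$
For $a\notin\{0,j\}$ we have
$$\|C_j^{p/2}K_a\|_2\le\|C_j^{p/2}K_j^\perp\|_2+\|C_j^{p/2}\|_2\,\|K_jK_a\|,$$
and $K_0=K_j^\perp-\sum_{a\notin\{0,j\}}K_a$. With (11), this yields $\operatorname{Tr}\Gamma_j=O(\varepsilon^{27})q_j$.

Finally, $K_0^2=I-\sum_{a}K_a+\sum_{a\ne b}K_aK_b$, where the indices run from $1$ to $l$. Also $\operatorname{Tr}C_0^p\le\sum_aq_a\le lq_j/\varepsilon$ and $C_0^p\ge B_a^p$. Hence
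$$\operatorname{Tr}K_0C_0^pK_0\le\sum_a\operatorname{Tr}K_a^\perp B_a^p+l^2\varepsilon^{-3}\eta\operatorname{Tr}C_0^p=O(\eta\varepsilon^{-4})q_j .$$
As $\eta^{1/(l+1)}\le\varepsilon^{10}$, we get $\operatorname{Tr}\Gamma_0=O(\varepsilon^6)q_j$. Together, the three trace bounds prove (iii). $\square$

### B. A criterion for equality

Let $R=\{\varrho_1,\dots,\varrho_k\}$ and $S=\{\sigma_1,\dots,\sigma_l\}$ consist of invertible states. Fix $m\in\mathbb N$ and a scaling constant $c>0$, and put
$$A_i:=(c\varrho_i)^{\otimes m},\qquad B_j:=(c\sigma_j)^{\otimes m}.$$
Suppose that Lemma IV.1 applies to both families with the same $\varepsilon$. We use a common $M$, which is possible because the lemma remains true when $M$ is increased. Denote the resulting operators by $\tilde\Delta_i$ and $\Delta_j$.

Call $\alpha\in(0,1)$ *admissible* if, with $p=1-\alpha$, the operators $\tilde\Delta_i(\alpha)$ and $\Delta_j(p)$ are defined and
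$$\max\big\{\operatorname{Tr}A_i^\alpha G,\ \operatorname{Tr}FB_j^p,\ \operatorname{Tr}FG\big\}\le\frac\varepsilon8\operatorname{Tr}A_i^\alpha B_j^p\tag{14}$$
for all $i,j$ and all
$$F=A_i^{is}\tilde\Delta_i(\alpha)A_i^{-is},\qquad G=B_j^{it}\Delta_j(p)B_j^{-it},\qquad s,t\in\mathbb R.$$

**Proposition IV.2.** Let $r>0$. If every $H_r(\varrho_i\|\sigma_j)$ is attained at an admissible $\alpha_{ij}$, then $(r,H_r(R\|S))$ is achievable. In particular, $\mathrm d_r(R\|S)=H_r(R\|S)$.

*Proof.* Let $\bar r:=H_r(R\|S)$ and $n=mN$. Apply Lemma II.2 to $e^{n\bar r}\sum_i\varrho_i^{\otimes n}$ and $e^{nr}\sum_j\sigma_j^{\otimes n}$, with the two decompositions of $I$ given by Lemma IV.1(i).

Fix $i,j$, and write $\alpha=\alpha_{ij}$, $p=1-\alpha$ and $Q:=\operatorname{Tr}A_i^\alpha B_j^p$. Let $\tilde E=\tilde E_i(\alpha,s)$ and $E=E_j(p,t)$ be the operators of Lemma IV.1(i) for the two families. By (14),
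$$\operatorname{Tr}A_i^\alpha E\le Q,\qquad\operatorname{Tr}\tilde EB_j^p\le Q,\qquad\operatorname{Tr}\tilde EE\le\big((1-\varepsilon)^2+\varepsilon\big)Q\le Q .$$
The $(i,j)$ term in Lemma II.2 is therefore at most
$$4M^2e^{n(\alpha\bar r+pr)}\big(\operatorname{Tr}\varrho_i^\alpha\sigma_j^p\big)^n=4M^2e^{n\alpha(\bar r-H_r(\varrho_i\|\sigma_j))}\le4M^2 .$$
Thus there are tests for which $e^{n\bar r}\alpha_n+e^{nr}\beta_n$ stays bounded. $\square$

### C. Invertible states: Equality holds at small rates

**Theorem IV.3.** Let $\varrho$ be an invertible state and $S$ a finite set of invertible states. There is an $r_1>0$ such that
$$\mathrm d_r(\varrho\|S)=H_r(\varrho\|S),\qquad 0<r\le r_1 .$$

*Proof.* If $\varrho\in S$, both sides vanish. Otherwise take $c=1$, $p_0=1/2$ and $\varepsilon=m^{-2}$. For large $m$ we have $\|\log B_j\|\le1/(4\varepsilon)$.

At $p=1$ and $\Pi=I$, the left-hand side of the second inequality in (9) is the $m$-th power of the fidelity of two distinct states. It thus decays exponentially in $m$. Fix $m\ge2$ so large that both inequalities in (9) are strict at $p=1$.

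By continuity, there is an $\alpha_0\in(0,1/2)$ such that, for $0<\alpha\le\alpha_0$, condition (9) holds at $p=1-\alpha$ and $I/2\le A_1^\alpha\le I$. In (14) we then have $F=0$ and
$$\operatorname{Tr}A_1^\alpha G\le\varepsilon^3\operatorname{Tr}B_j^p\le2\varepsilon^3\operatorname{Tr}A_1^\alpha B_j^p .$$
So every $\alpha\in(0,\alpha_0]$ is admissible. Since $D_0(\varrho\|\sigma_j)=0$, every $H_r(\varrho\|\sigma_j)$ is attained in $(0,\alpha_0]$ when $r$ is small enough. Proposition IV.2 completes the proof. $\square$

**Corollary IV.4.** For a state $\varrho$, the following are equivalent.

1. There is a finite set $S\not\ni\varrho$ of invertible states such that $\mathrm d_r(\varrho\|S)<H_r(\varrho\|S)$ for all $r\in(D_0(\varrho\|S),D(\varrho\|S))$.
2. $\varrho$ is singular.

In this case $S$ can be chosen to have two elements, with the interval non-empty.

*Proof.* Theorem IV.3 excludes invertible $\varrho$. For singular $\varrho$, apply Theorem III.3 with an invertible $\sigma$ that does not commute with $\varrho^0$. $\square$

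## V. Random hypotheses

A state on $\mathbb C^d$ is *uniformly distributed* if its law is the normalized Lebesgue (Hilbert–Schmidt) measure on the state space. We write *w.h.p.* for "with probability tending to one as $d\to\infty$".

**Theorem V.1.** Fix $k,l\in\mathbb N$ and $\delta>0$. Let $R=\{\varrho_1,\dots,\varrho_k\}$ and $S=\{\sigma_1,\dots,\sigma_l\}$ consist of independent, uniformly distributed states on $\mathbb C^d$. Then the following hold w.h.p.

1. If $l\ge2$, then $\mathrm s(R\|S)<D(R\|S)$.
2. $\mathrm c(R\|S)=C(R\|S)$, and $\mathrm d_r(R\|S)=H_r(R\|S)$ for all $r\in[\delta,3/2-\delta]$. If $k=1$, the latter holds for all $r\in(0,3/2-\delta]$.

We prove the two parts in Sections V.B and V.C.

### A. Facts about random states

Let $\operatorname{tr}$ denote the normalized trace, and write $\tilde\sigma:=d\sigma$. We use the following known facts, in which $\sigma$ and $\tau$ are independent and uniformly distributed.

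**(R1)** One can write $\sigma=\mathsf G\mathsf G^*/\operatorname{Tr}\mathsf G\mathsf G^*$, where $\mathsf G$ is a $d\times d$ standard complex Gaussian matrix, and $\sigma$ is independent of $\operatorname{Tr}\mathsf G\mathsf G^*$ [17]. The determinant of $\mathsf G\mathsf G^*$ is a product of independent Gamma variables with shapes $1,\dots,d$ [18]. Hence
$$\operatorname{Var}(\log\det\sigma)\le\operatorname{Var}(\log\det\mathsf G\mathsf G^*)=O(\log d).$$

**(R2)** W.h.p. the spectrum of $\tilde\sigma$ lies in $[d^{-3},5]$. W.h.p. a $\lfloor d/2\rfloor\times d$ standard complex Gaussian matrix has smallest singular value at least $\sqrt d/4$ [19, 20]. Applying the latter to a $d\times2d$ matrix gives $\tilde\sigma+\tilde\tau\ge I/10$ w.h.p.

**(R3)** The matrices $\tilde\sigma$ and $\tilde\tau$ are asymptotically free in probability. Each has the Marchenko–Pastur limit law, which has no atoms, mean $1$ and second moment $2$ [21]. In probability, and uniformly for $s$ in compact subsets of $(0,\infty)$,
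$$\operatorname{tr}\tilde\sigma^s\to\mu_1(s):=\frac{\Gamma(2s+1)}{\Gamma(s+1)\Gamma(s+2)},\qquad \operatorname{tr}(\tilde\tau^{1/2}\tilde\sigma\tilde\tau^{1/2})^s\to\mu_2(s):=\frac{\Gamma(3s+1)}{\Gamma(s+1)\Gamma(2s+2)}.$$
These are the moments of the Fuss–Catalan laws of orders one and two [22].

**(R4)** Let $f$ be a real function on $U(d)$ that is $L$-Lipschitz for $\|\cdot\|_2$. Under the Haar measure,
$$\mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-c_0dx^2/L^2}$$
for $d\geq3$, with a universal constant $c_0>0$ [23, Theorem 5.17].

### B. The Stein exponent: Strict inequality is typical

**Lemma V.2.** Let $\sigma,\tau$ be independent and uniformly distributed, and let $X=\log(\sigma^{-1/2}\tau\sigma^{-1/2})$. There is a constant $c_1>0$ such that w.h.p., in an eigenbasis of $\sigma$,
$$\|X\|\le4\log d,\qquad|\operatorname{Tr}X|\le d^{1/4},\qquad\sum_{a\ne b}|X_{ab}|^2\ge c_1d .$$

*Proof.* The first bound follows from (R2). The second follows from (R1), because $\operatorname{Tr}X=\log\det\tau-\log\det\sigma$.

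For the third, let $\bar X$ be the diagonal part of $X$, and let $f(x):=1/(1+e^x)$. As $f$ is $1$-Lipschitz, $\|f(X)-f(\bar X)\|_2\le\|X-\bar X\|_2$. Since $f(\bar X)$ commutes with $\tilde\sigma$, and $\|\tilde\sigma\|\le5$,
$$\|[f(X),\tilde\sigma]\|_2\le10\|X-\bar X\|_2 .$$
With $\Omega:=(\tilde\sigma+\tilde\tau)^{-1}$ we have $f(X)=\tilde\sigma^{1/2}\Omega\tilde\sigma^{1/2}$, and hence
$$[f(X),\tilde\sigma]=\tilde\sigma^{1/2}L\tilde\sigma^{1/2},\qquad L:=\Omega[\tilde\sigma,\tilde\tau]\Omega .$$

By freeness, $\operatorname{tr}|[\tilde\sigma,\tilde\tau]|^2\to2$. With (R2), this gives $\|L\|_2\ge\sqrt d/100$ and $\|L\|\le5000$ w.h.p. Let $P$ be the spectral projection of $\tilde\sigma$ for $[\gamma,\infty)$. Then
$$\|\tilde\sigma^{1/2}L\tilde\sigma^{1/2}\|_2\ge\gamma\|PLP\|_2\ge\gamma\Big(\|L\|_2-2\|L\|\sqrt{\operatorname{Tr}P^\perp}\Big).$$
The limit law has no atom at $0$. So for a small fixed $\gamma>0$, the right-hand side is at least $\gamma\sqrt d/200$ w.h.p. $\square$

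*Proof of Theorem V.1, part 1.* It suffices to show that three independent uniformly distributed states satisfy $\mathrm s(\varrho\|\{\sigma,\tau\})<D(\varrho\|\sigma)$ w.h.p. Indeed, this then holds for all triples $(\varrho_i,\sigma_j,\sigma_{j'})$ with $j\ne j'$ at once, including one for which $D(\varrho_i\|\sigma_j)=D(R\|S)$.

We verify (7) with $\alpha=1$. Almost surely $\varrho$ and $\sigma$ do not commute, and the logarithms of the eigenvalues of $\sigma$ are rationally independent. By Kronecker's theorem, the unitaries $\sigma^{it}$ are then dense among the diagonal unitaries. So it is enough to find a diagonal unitary $z$ with $\operatorname{Tr}z\varrho z^*X>0$.

Condition on $\sigma,\tau$ satisfying the bounds of Lemma V.2. By averaging over the subsets of size $\lfloor d/2\rfloor$, we can order the eigenbasis so that
$$\sum_{a\le d/2}x_a^2\ge\frac{c_1d}{10},\qquad x_a:=\Big(\sum_{b<a}|X_{ab}|^2\Big)^{1/2}.$$
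Since $x_a\le4\log d$, it follows that $\sum_{a\le d/2}x_a\ge c_1d/(40\log d)$.

In this basis, $\varrho$ is proportional to $\mathsf G\mathsf G^*$, where $\mathsf G$ has independent standard Gaussian rows $g_1,\dots,g_d$. We have
$$\operatorname{Tr}z\mathsf G\mathsf G^*z^*X=\sum_a\|g_a\|^2X_{aa}+2\operatorname{Re}\sum_az_a\langle w_a,g_a\rangle,\qquad w_a:=\sum_{b<a}z_bX_{ab}g_b .\tag{15}$$
The first sum has mean $d\operatorname{Tr}X$ and variance at most $16d^2\log^2d$. It is therefore $O(d^{5/4})$ w.h.p.

Choose the phases $z_1,z_2,\dots$ successively so that $z_a\langle w_a,g_a\rangle\ge0$. Then $w_a$ depends only on $g_1,\dots,g_{a-1}$. Hence $\langle w_a,g_a\rangle=\|w_a\|\xi_a$ with i.i.d. standard complex Gaussian variables $\xi_a$.

By (R2), w.h.p. $\|w_a\|\ge x_a\sqrt d/4$ for all $a\le d/2$. By Chebyshev's inequality, w.h.p. $\sum_{a\le d/2}x_a|\xi_a|\ge\frac12\sum_{a\le d/2}x_a$. The second term in (15) is thus at least a positive constant times $d^{3/2}/\log d$, and it dominates the first. Proposition III.2 completes the proof. $\square$

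### C. The Chernoff and direct exponents: Equality is typical

*Proof of Theorem V.1, part 2.* We may assume $\delta<1/4$. We verify the assumption of Proposition IV.2.

*Step 1: the range of $\alpha$.* By (R3), for every pair $(\varrho_i,\sigma_j)$ and every $\alpha\in(0,1)$,
$$\psi(\alpha)\to\psi_\infty(\alpha):=\log\mu_1(\alpha)+\log\mu_1(1-\alpha)$$
in probability. By convexity, the derivatives converge as well.

We have $\mu_1(0)=\mu_1(1)=1$, $\mu_1'(0)=-1$ and $\mu_1'(1)=1/2$. So $\alpha\psi_\infty'(\alpha)-\psi_\infty(\alpha)$ tends to $0$ as $\alpha\to0$, and to $3/2$ as $\alpha\to1$. By (5), there is a $p_0>0$ such that w.h.p. every $H_r(\varrho_i\|\sigma_j)$ is attained

- in $(0,1-p_0]$ when $0<r\le3/2-\delta$, and
- in $[p_0,1-p_0]$ when $\delta\le r\le3/2-\delta$.

Moreover, $C(R\|S)\to-\psi_\infty(1/2)=2\log(3\pi/8)\in(1/4,1/2)$.

*Step 2: the parameters.* Strict log-convexity of the Gamma function gives
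$$\frac{\mu_2(p/2)}{\mu_1(p)}=\frac{\Gamma(3p/2+1)\,\Gamma(p+1)}{\Gamma(2p+1)\,\Gamma(p/2+1)}<1,\qquad p>0 .$$
Choose $\kappa>0$ so that this ratio is at most $e^{-3\kappa}$ on $[p_0,1]$. Let $M$ be a constant that works in Lemma IV.1 for both families. In the setting of Section IV.B, take
$$c:=d,\qquad m:=\big\lceil\sqrt{\log d}\,\big\rceil,\qquad\varepsilon:=e^{-\kappa m/M}.$$
Then $m!$, $5^m$ and $1/\varepsilon$ are all $d^{o(1)}$, while $\varepsilon m\log d\to0$.

By (R2) and (R3), the following holds w.h.p. All rescaled states have spectrum in $[d^{-3},5]$, and any two distinct members $\sigma,\tau$ of the same hypothesis satisfy
$$\operatorname{tr}\tilde\tau^p\le e^{\kappa/(2M)}\operatorname{tr}\tilde\sigma^p,\qquad \operatorname{tr}(\tilde\tau^{1/2}\tilde\sigma\tilde\tau^{1/2})^{p/2}\le e^{-2\kappa}\operatorname{tr}\tilde\sigma^p,\qquad p\in[p_0,1].\tag{16}$$
Fix $R$ and $S$ with these properties. For large $d$, Lemma IV.1 applies to both families. Note also that $\operatorname{tr}\tilde\sigma^p\ge1/5$ for every one of the states and every $p\in[0,1]$.

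*Step 3: unitary averages.* Let $\mathcal T(Y):=\int U^{\otimes m}Y(U^*)^{\otimes m}\,dU$. By Schur–Weyl duality, $\mathcal T$ is the orthogonal projection onto the span of the permutation operators $U_\pi$. For a permutation-invariant $Y$,
$$\mathcal T(Y)=\sum_\lambda\frac{\operatorname{Tr}\Pi_\lambda Y}{\operatorname{Tr}\Pi_\lambda}\,\Pi_\lambda,\tag{17}$$
where the $\Pi_\lambda$ are the isotypic projections. They commute with all permutation-invariant operators.

If $0\le Y\le5I$ acts on $\mathbb C^d$, then
$$\big\|\mathcal T(Y^{\otimes m})-(\operatorname{tr}Y)^mI\big\|\le d^{-1+o(1)}.\tag{18}$$
To see this, write the difference as $\sum_\pi c_\pi U_\pi$ and use the inner product $\operatorname{tr}A^*B$. The inner product of the difference with $I$ is zero, and its inner product with any other $U_\pi$ has modulus at most $2\cdot5^m/d$. The Gram matrix of the $U_\pi$ has unit diagonal and off-diagonal entries at most $1/d$. Hence $\sum_\pi|c_\pi|\le4\,m!\,5^m/d$ for large $d$.

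By (16) and (18), condition (9) holds for both families, for every $\Pi=\Pi_\lambda$ and every $p\in[p_0,1)$. The operators $\Delta_j(p)$ are permutation-invariant, because they lie in the algebra generated by the $B_i$. Lemma IV.1(iii), (17) and (18) now give
$$\operatorname{tr}\tilde\Delta_i(\alpha)\le\varepsilon^3\operatorname{tr}A_i^\alpha,\qquad \mathcal T(\Delta_j(p))\le2\varepsilon^3(\operatorname{tr}B_j^p)\,I,\qquad \frac12I\le\frac{\mathcal T(B_j^p)}{\operatorname{tr}B_j^p}\le2I.\tag{19}$$
Here and below, $p=1-\alpha$ and $\alpha$ ranges over $[p_0,1-p_0]$. If $k=1$, then $\tilde\Delta_1=0$ and we let $\alpha$ range over $(0,1-p_0]$.

*Step 4: concentration.* Conjugate all the states of $S$ by one independent Haar unitary $U$. This does not change the joint law of $(R,S)$. The operators $B_j$ and $\Delta_j$ are conjugated by $U^{\otimes m}$.

Let $z$ and $z'$ be unitaries that are diagonal in fixed eigenbases of $\varrho_i$ and of the original $\sigma_j$, respectively. Consider
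$$f(U):=\operatorname{tr}F\,U^{\otimes m}G(U^*)^{\otimes m},$$
where
$$F\in\big\{A_i^\alpha,\ z^{\otimes m}\tilde\Delta_i(\alpha)(z^*)^{\otimes m}\big\},\qquad G\in\big\{B_j^p,\ z'^{\otimes m}\Delta_j(p)(z'^*)^{\otimes m}\big\}.$$
Up to the normalization of the trace, these include all the quantities in (14).

Put $q:=\operatorname{tr}A_i^\alpha\cdot\operatorname{tr}B_j^p\ge25^{-m}$. By (19), $\mathbb Ef\ge q/2$ for $(F,G)=(A_i^\alpha,B_j^p)$, and $\mathbb Ef\le2\varepsilon^3q$ for the other three choices.

By Lemma IV.1(ii), $f$ has Lipschitz constant at most $2m\|F\|\|G\|d^{-1/2}=d^{-1/2+o(1)}$. Thus (R4) gives
$$\mathbb P\big(|f-\mathbb Ef|\ge d^{-1/4}\big)\le2\exp\big(-d^{3/2-o(1)}\big).$$
Again by Lemma IV.1(ii), $f$ is $d^{o(1)}$-Lipschitz in $(\alpha,z,z')$, with the operator norm on the unitaries. These parameters have a $1/d$-net of size $\exp(O(d\log d))$. A union bound shows that w.h.p. $|f-\mathbb Ef|\le2d^{-1/4}$ for all $i,j,\alpha,z,z'$ simultaneously.

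Since $d^{-1/4}=o(\varepsilon^3q)$ and $\varepsilon\to0$, inequality (14) follows. So w.h.p. every $\alpha$ in the stated range is admissible.

*Step 5: conclusion.* By Step 1 and Proposition IV.2, w.h.p. the pair $(r,H_r(R\|S))$ is achievable at all the asserted rates. These include $r=C(R\|S)$. At this rate $H_r(\varrho_i\|\sigma_j)\ge r$ for every pair, as one sees by evaluating its definition at the minimizer of $\psi$. Hence $(r,r)$ is achievable, and $\mathrm c(R\|S)=C(R\|S)$. $\square$

**Remark V.3.** Part 2 implies that $\mathrm s(R\|S)\ge3/2-\delta$ w.h.p., while the pairwise relative entropies tend to $3/2$ [9]. The gap in part 1 is therefore positive but tends to zero. For $\mathrm s(R\|S)<r<D(R\|S)$ one has $\mathrm d_r(R\|S)=0<H_r(R\|S)$. So when $l\ge2$, the equality in part 2 does not extend to the entire trade-off curve.

## VI. Conclusion

Every non-commuting pair of invertible states belongs to a triple on the same Hilbert space for which the worst pairwise value is missed by the Stein exponent, by the Chernoff exponent, and along the trade-off curve above any prescribed positive rate. For uniformly random finite hypotheses in high dimension, the answer depends on the exponent: strict inequality is typical for the Stein exponent, and equality is typical for the Chernoff exponent.

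Several questions remain open. We have not determined the order of the gap in Theorem V.1, or the width of the window of rates in which equality fails. Our equality results assume invertible states, and we do not know whether Theorem IV.3 extends to singular alternatives. We have not treated the strong converse exponent.
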